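\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\xb}{{\bf x}}
\newcommand{\yb}{{\bf y}}
\newcommand{\ub}{{\bf u}}
\newcommand{\Xb}{{\bf X}}
\newcommand{\Pb}{{\bf P}}
\newcommand{\Eb}{{\bf E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\Ph}{\overline{\Phi}}

\begin{document}

\title{A Rice-type bound for pinned Brownian sheets with applications to testing multivariate independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The limit laws of Kolmogorov-type statistics for testing independence are governed by maxima of
Brownian sheets on $[0,1]^m$ pinned to zero on a family of faces through the point $(1,\ldots,1)$.
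For every $m$ and every such family we give an explicit integral that bounds the tail of the maximum
from above at every height $z>0$. The bound is an equality for $m=1$. For fixed $m$ its relative error is
$O(z^{-2}\log z)$ as $z\to\infty$, with no assumption on the set where the variance is largest.
At significance levels up to $1/4$, the critical values it yields exceed the true ones by at most an absolute
factor, whatever the dimension and the family of faces.
As applications, we find the exact tail asymptotics of the limit law of the Kolmogorov statistic for
independence in each dimension and for each set of known margins, and the growth with $m$ of the critical
values of the Brownian pillow.

\bigskip
\noindent \textbf{Keywords}: pinned Brownian sheet; Green function; Rice formula; multivariate independence;
Kolmogorov-type statistic; critical values

\medskip
\noindent \textbf{AMS Subject Classification}: 60G15; 60G70; 62G10; 62G20
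\end{abstract}

\section{Introduction}

Suppose that $\Xb_1,\ldots,\Xb_n$ is a sample from an $m$-variate distribution function $F$ with continuous
margins $F_1,\ldots,F_m$, and that we wish to test
\[
H_0:\ F(\xb)=F_1(x_1)\cdots F_m(x_m)\quad\mbox{for all }\xb .
\]
Put $M=\{1,\ldots,m\}$ and assume that the margins with indices in a set $V\subset M$ are known.
Writing $\mathbb{F}_n$ and $\mathbb{F}_{j,n}$ for the joint and marginal empirical distribution functions, one
arrives at the Kolmogorov-type statistic
\begin{gather}\label{stat}
T_{V,n}=\sqrt n\,\sup_{\xb}\Big|\mathbb{F}_n(\xb)-\prod_{j\in V}F_j(x_j)\prod_{j\notin V}\mathbb{F}_{j,n}(x_j)\Big| .
\end{gather}
The case $V=\emptyset$ goes back to Blum, Kiefer and Rosenblatt \cite{bkr}. The case $V=M$ is the multivariate
Kolmogorov--Smirnov statistic for a product law.

Under $H_0$ the process in (\ref{stat}) has a Gaussian limit. Nazarov and Stepanova \cite{ns} placed these limits
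in one family of fields, indexed by the monotone Boolean functions of $m$ variables. Each field is a Brownian sheet
pinned to zero on some faces of the cube, and its covariance is the Green function of an extremal problem.
To carry out the test, however, one needs the distribution of the maximum of the field.
For $m\geq2$ no closed form is known, even for the tucked sheet or the Brownian pillow.

The available information is of two kinds. There are inequalities valid at all heights, mostly for the
Brownian sheet and the tucked sheet \cite{kiefer,goodman,cw,ab}. Apart from those given by the reflection principle,
we know of none that has the right constant in the tail when $m\ge2$.
There are also asymptotic formulas for high maxima of particular fields \cite{hs,pit,kp,bk}, and general methods for
deriving such formulas \cite{pit,cl}. These depend on a local study of the variance near its maximum, and they do not
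guarantee the level of a test at any given critical value.

In this paper we construct an explicit function $\R(z)$ that serves both purposes for the whole family.
It bounds the probability that the maximum exceeds $z$, for all $z>0$ and all $m$ (Theorem~\ref{th1}).
For fixed $m$ it equals this probability up to a factor $1+O(z^{-2}\log z)$ (Theorem~\ref{th2}); the variance may
attain its maximum on the boundary, on a set of any dimension, or in a degenerate way.
For levels $\alpha\leq1/4$, the critical values computed from $\R$ are within an absolute factor of the true ones,
uniformly in the dimension and in the pinning (Theorem~\ref{th3}). All these statements concern the limiting
fields. We make no claim about the law of (\ref{stat}) for finite $n$.

For smooth fields, bounds of this kind come from Rice's formula for the mean number of local maxima \cite{aw}.
Our fields are nowhere differentiable, and their local maxima are dense. We count instead the points that are maxima
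along each of the $m$ \emph{whole} coordinate lines through them. Given the values of the field at a point and at the
ends of these lines, its restrictions to the $2m$ rays are independent Brownian bridges, for every pinning.
This makes the mean count computable. Related ideas are the bound by discrete local maxima on a fixed lattice
\cite{twg}, the heuristic use of semi-local maxima in \cite{aldous}, and the local approximation of the Brownian sheet
by a sum of Brownian motions \cite{dw}. Unlike the count of nearest-neighbour maxima, our count has a finite
limiting mean as the lattice is refined.

Section 2 describes the fields and defines $\R$. The bound is proved in Section 3, and its accuracy is studied in
Section 4. Section 5 returns to the statistics (\ref{stat}) and to the Brownian pillow.

\section{Formulation of the problem}

Let $I^m=[0,1]^m$, $m\geq1$. Call a family $\M\subset2^M$ \emph{admissible} if $\emptyset\notin\M$ and every superset
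of a member of $\M$ is a member of $\M$. A set $U\in\M$ stands for the face $\{x_j=1,\ j\in U\}$ on which the field
vanishes. By \cite[Theorem 1]{ns}, the corresponding Green function is
\begin{gather}\label{green}
\G(\xb,\yb)=\prod_{j\in M}(x_j\wedge y_j)-\sum_{U\in\M}a_U\prod_{j\in U}x_jy_j\prod_{j\notin U}(x_j\wedge y_j),
\end{gather}
where $\sum_{U'\in\M,\,U'\subset U}a_{U'}=1$ for every $U\in\M$. Introduce the polynomial
\[
h(\xb)=\sum_{U\notin\M}\ \prod_{j\in U}x_j\prod_{j\notin U}(1-x_j).
\]
This is the probability that a random set, which contains each $j$ independently with probability $x_j$, does not
belong to $\M$. Hence $h$ is affine and nonincreasing in each variable, and $0<h\leq1$ on $(0,1)^m$. Put
\[
u_j=-\log x_j,\qquad \rho(\xb,\yb)=\sum_j|\log x_j-\log y_j|,\qquad
\s^2(\xb)=\G(\xb,\xb),\qquad \s_*=\max_{I^m}\s .
\]

\begin{proposition}\label{pr1}
For every admissible $\M$ the following assertions hold.

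{\rm (a)} $\G(\xb,\yb)=h(\xb\vee\yb)\prod_j(x_j\wedge y_j)$. In particular, $\s^2(\xb)=x_1\cdots x_m\,h(\xb)$.

{\rm (b)} Both $\G$ and $\prod_j(x_j\wedge y_j)-\G$ are covariance functions.

{\rm (c)} $0\leq\G(\xb,\yb)\leq\s(\xb)\s(\yb)e^{-\rho(\xb,\yb)/2}$ for $\xb,\yb\in(0,1]^m$.
\end{proposition}

\begin{proof}
Consider the covariance functions
\[
\Gamma_U=\prod_{j\in U}x_jy_j\prod_{j\notin U}(x_j\wedge y_j-x_jy_j),\qquad U\subset M,
\]
of the classical decomposition of the Brownian sheet (cf. \cite{bkr,deh}).
The product multiplying $a_U$ in (\ref{green}) equals $\sum_{U'\supset U}\Gamma_{U'}$. The relations for $a_U$ thus give
$\G=\sum_{U\notin\M}\Gamma_U$, and (b) follows. Since $x_jy_j=(x_j\wedge y_j)(x_j\vee y_j)$, we get (a).
Part (c) follows from (a) and the inequality $h(\xb\vee\yb)^2\leq h(\xb)h(\yb)$.
\end{proof}

Let $W$ be the continuous centered Gaussian field with covariance $\G$. Our object of study is
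\[
S=\max_{\xb\in I^m}W(\xb).
\]
By Proposition \ref{pr1}(b), the Brownian sheet is the sum of $W$ and an independent centered field. Therefore the
moments of a seminorm of $W$ do not exceed those of the same seminorm of the sheet.

For $\xb\in(0,1)^m$ write $h=h(\xb)$. Let $h_j$ be the value of $h$ after $x_j$ is replaced by $0$, and $h_{ij}$ its value
after both $x_i$ and $x_j$ are replaced by $0$. Define numbers $\gamma_j$ and a centered Gaussian vector
$(g_1,\ldots,g_m)$ by
\begin{gather}\label{gg}
\gamma_j=1-\frac{h}{h_j},\qquad \Eb g_j^2=\frac{h}{(1-x_j)h_j}-1,\qquad
\Eb g_ig_j=\frac{h\,h_{ij}}{h_ih_j}-1\quad(i\neq j).
\end{gather}
The existence of this vector is part of Lemma \ref{l1} below. With $\varphi$ and $\Ph$ denoting the standard normal
density and tail, set
\begin{gather}\label{rice}
\R(z)=\int_{I^m}\int_{z/\s(\xb)}^\infty(2\zeta)^m\,\Eb\prod_{j=1}^m(\gamma_j\zeta+g_j)_+\ \varphi(\zeta)\,d\zeta\,
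\frac{d\xb}{x_1\cdots x_m},\qquad z>0 .
\end{gather}

We shall need the estimates
\begin{gather}\label{est}
0\leq\gamma_j\leq1,\qquad \Eb g_j^2\leq1/u_j,\qquad |\Eb g_ig_j|\leq16\s_*^2/\s^2(\xb)\quad(i\neq j).
\end{gather}
The first two follow from $h\leq h_j$, which also gives $-1\leq\Eb g_ig_j\leq h_{ij}/h$. Replacing $x_i$ and $x_j$ by $1/2$
produces a point with variance at least $x_1\cdots x_mh_{ij}/16$, and this yields the third.

\section{The bound for the maximum}

\begin{theorem}\label{th1}
For every $m\geq1$, every admissible $\M$ and every $z>0$,
\[
\Pb(S>z)\leq\R(z)<\infty .
\]
For $m=1$ the first inequality is an equality.
\end{theorem}

The proof rests on two lemmas. Fix $\xb\in(0,1)^m$ and let $\xb^{j,s}$ be the point obtained from $\xb$ by replacing $x_j$
with $s$. Put
\[
\eta_j(s)=W(\xb)-W(\xb^{j,s}),\qquad D_j=\eta_j(1),
\]
so that $\eta_j(x_j)=0$ and $\eta_j(0)=W(\xb)$. Let $\beta_j(s)$ be the difference between $W(\xb^{j,s})$ and its piecewise
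linear interpolant with nodes $0,x_j,1$. Finally, define
\[
\G_j(\yb)=h_j(\xb\vee\yb)\prod_{l\neq j}(x_l\wedge y_l),\qquad c_j=\G_j(\xb),\qquad \kappa_j(\yb)=\G_j(\yb)/c_j,
\]
\[
W'(\yb)=W(\yb)-\sum_j\kappa_j(\yb)\beta_j(y_j).
\]
The function $\kappa_j$ is nonnegative and does not depend on $y_j$. The fields $W'$ and $W$ agree at $\xb$ and at the
points $\xb^{j,1}$, so $W(\xb)$ and all the $D_j$ are functions of $W'$.

\begin{lemma}\label{l1}
{\rm (a)} The processes $W',\beta_1,\ldots,\beta_m$ are independent. Each $\beta_j$ consists of two independent Brownian
bridges, on $[0,x_j]$ and on $[x_j,1]$, with variance parameter $c_j$.

{\rm (b)} Let $\zeta=W(\xb)/\s(\xb)$ and $Y_j=\s(\xb)D_j/(c_j(1-x_j))$. Then the vector $(Y_j-\gamma_j\zeta)_{j\in M}$ is independent
of $\zeta$ and has the covariances {\rm(\ref{gg})}.
\end{lemma}

\begin{proof}
Since $h$ is affine in its $j$th variable, $\G(\xb^{j,s},\yb)$ is the sum of $(s\wedge y_j)\G_j(\yb)$ and a linear function
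of $s$. Hence
\[
\Eb\beta_j(s)W(\yb)=\Lambda_j(s,y_j)\G_j(\yb),
\]
where $\Lambda_j$ is the covariance of two independent standard bridges on $[0,x_j]$ and $[x_j,1]$. The right-hand side
vanishes if $y_j\in\{0,x_j,1\}$. It follows that $\beta_j$ has covariance $c_j\Lambda_j$ and is uncorrelated with $\beta_i$ for
$i\neq j$. Consequently $\Eb\beta_j(s)W'(\yb)=0$, which proves (a).

Put $P=x_1\cdots x_m$, so that $c_j=Ph_j/x_j$. Proposition \ref{pr1}(a) gives
\[
\Eb D_jW(\xb)=-P(1-x_j)\,\partial_jh,\qquad
\Eb D_iD_j=P(1-x_i)(1-x_j)\,\partial_i\partial_jh\quad(i\ne j),
\]
\[
{\rm Var}\big(D_j\mid W(\xb)\big)=c_j(1-x_j)\,h(\xb^{j,1})/h .
\]
To obtain (b), substitute the identities
\[
x_j\partial_jh=h-h_j,\quad x_ix_j\partial_i\partial_jh=h-h_i-h_j+h_{ij},\quad x_jh(\xb^{j,1})=h-(1-x_j)h_j. \qedhere
\]
\end{proof}

The second lemma is one-dimensional. Its part (b) will be used in Section 4.

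\begin{lemma}\label{l2}
Let $\eta$ be a standard Brownian bridge on $[0,T]$ from $0$ to $b\in\mathbb R$, and let $\Pi$ be an independent Poisson
process on $(0,T)$ with intensity $\e^{-2}$. Put
\[
q(b,T)=\Pb(\eta>0\mbox{ on }\Pi),\qquad B=b_+/T+T^{-1/2}.
\]

{\rm (a)} $q(b,T)\leq2\e b_+/T+\min(1,\e^2/T)\leq2\e B$, and $\lim\limits_{\e\to0}q(b,T)/\e=\sqrt2\,b_+/T$.

{\rm (b)} There is an absolute constant $C$ such that for all $d,\delta>0$
\[
\Pb\big(\eta>0\mbox{ on }\Pi,\ \ \eta(y)\leq\delta\mbox{ for some }y\in\Pi,\ y\geq d\big)\leq C\e B\,\delta/\sqrt d .
\]
\end{lemma}

\begin{proof}
Let $p_y$ be the density of $\eta(y)$. We use two classical facts (see \cite{bs}). For $a\neq b$, the time of the last visit
of $\eta$ to $a$ has the possibly defective density
\begin{gather}\label{last}
p_y(a)\,|b-a|/(T-y),\qquad 0<y<T .
\end{gather}
Also, the time that a bridge from $0$ to $0$ spends below zero is uniformly distributed.

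(a) We have $q=\Eb e^{-A/\e^2}$, where $A$ is the time spent by $\eta$ below zero. Let $b>0$ and let $\ell$ be the last zero
of $\eta$. By (\ref{last}), $1/\ell$ is distributed as $1/T+b^2/(TZ)^2$ with $Z$ standard normal. Given $\ell$, the variable $A$
is uniform on $[0,\ell]$. Thus $q=\Eb\psi(\ell/\e^2)$, where $\psi(y)=(1-e^{-y})/y\leq\min(1,1/y)$. With $k=\e b/T$ this reads
\[
q=k\int_{\mathbb R}\psi\big((\e^2/T+s^{-2})^{-1}\big)\varphi(ks)\,ds .
\]
The first factor of the integrand is at most $\min(1,s^{-2})+\min(1,\e^2/T)$. This gives the inequality. It also justifies
the passage to the limit
\[
q/k\to\varphi(0)\int_{\mathbb R}\psi(s^2)\,ds=\sqrt2 .
\]
For $b\leq0$, monotonicity in $b$ gives $q(b,T)\leq q(0,T)=\psi(T/\e^2)$, and both assertions follow.

(b) The event is empty if $d>T$. Replacing $d$ by $d/4$, we may assume $d\leq T/4$. By (a), we may also assume
$\delta\leq\sqrt d$. Apply the Mecke formula \cite[Ch.~4]{lp} to the point $y$ at which $\eta$ is smallest on $\Pi\cap[d,T)$.
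It shows that the probability in question is at most
\[
\e^{-2}\int_0^\delta\int_d^Tp_y(a)\,Q(y,a)\,q(b-a,T-y)\,dy\,da,
\]
\[
Q(y,a)=\Eb\big[q(\eta(d),d)\,q(\eta(d)-a,y-d)\mid\eta(y)=a\big].
\]
Given $\eta(y)=a\le\sqrt d$, the $L_2$-norms of $\eta(d)$ and $\eta(d)-a$ are at most $2\sqrt d$ and $2\sqrt{d(y-d)/y}$.
By (a) and the Cauchy--Schwarz inequality,
\[
Q\leq C\min\Big(1,\frac\e{\sqrt d}\Big)\bigg[\frac{\e\sqrt d}{\sqrt{y(y-d)}}+\min\Big(1,\frac{\e^2}{y-d}\Big)\bigg]
\leq\frac{C\e^2}{\sqrt{y(y-d)}};
\]
for the last step treat $y\leq2d$ and $y>2d$ separately.

If $y\leq T/2$, then $p_y(a)\leq y^{-1/2}$ and $q(b-a,T-y)\leq C\e B$. This range contributes at most
\[
C\e B\delta\int_d^\infty\frac{dy}{y\sqrt{y-d}}\leq\frac{C\e B\delta}{\sqrt d}.
\]
If $y>T/2$, then $Q\leq C\e^2/T$ and $p_y(a)\leq(T-y)^{-1/2}$. Since (\ref{last}) integrates to at most one, part (a) gives
\[
\int_{T/2}^Tp_y(a)\,q(b-a,T-y)\,dy\leq2\e+\int_0^\infty\min(1,\e^2/\tau)\,\frac{d\tau}{\sqrt\tau}=6\e .
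\]
This range contributes at most $C\e\delta/T\leq C\e B\delta/\sqrt d$.
\end{proof}

From here to the end of Section 4.1, $C$ and $c$ are positive constants that may depend on $m$ and $\M$.

\begin{proof}[Proof of Theorem \ref{th1}]
Take independent Poisson processes $\Pi_1,\ldots,\Pi_m$ on $(0,1)$ with intensity $\e^{-2}$, independent of $W$. Let $S_\e$ be
the maximum of $W$ on the grid $\Pi_1\times\dots\times\Pi_m$, with $S_\e=-\infty$ if the grid is empty.
By Proposition \ref{pr1}(c), the values of $W$ on the grid are almost surely distinct.
Since $S_\e\leq S$ and $S_\e\to S$ in probability, $\Pb(S_\e>z)\to\Pb(S>z)$ as $\e\to0$.

Let $\R_\e(z)$ be the mean number of grid points at which $W$ exceeds $z$ and is largest on each of the $m$ grid lines
through the point. The point where $S_\e$ is attained is counted if $S_\e>z$. Hence $\Pb(S_\e>z)\leq\R_\e(z)$, with equality
for $m=1$. By the Mecke formula,
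\begin{gather}\label{Re}
\R_\e(z)=\e^{-2m}\int_{I^m}\Pb(E_\xb)\,d\xb,\qquad
E_\xb=\{W(\xb)>z,\ \ \eta_j>0\mbox{ on }\Pi_j\mbox{ for all }j\}.
\end{gather}
Lemma \ref{l1}(a) gives
\[
\Pb(E_\xb\mid W')=\mathbb I\{W(\xb)>z\}\prod_jq\big(W(\xb)/\sqrt{c_j},\,x_j\big)\,q\big(D_j/\sqrt{c_j},\,1-x_j\big).
\]
By Lemma \ref{l2}(a), as $\e\to0$,
\begin{gather}\label{lim}
\e^{-2m}\Pb(E_\xb\mid W')\to\mathbb I\{W(\xb)>z\}\prod_j\frac{2W(\xb)(D_j)_+}{c_jx_j(1-x_j)}
=\mathbb I\Big\{\zeta>\frac z{\s(\xb)}\Big\}\prod_j\frac{2\zeta(Y_j)_+}{x_j}.
\end{gather}

It remains to find an integrable majorant. Since $\s^2(\xb)\leq x_j$ and $\s^2(\xb)\leq c_j\leq1$, Lemma \ref{l2}(a) also gives
\begin{gather}\label{maj}
\e^{-2m}\Pb(E_\xb\mid W')\leq C\s(\xb)^{-4m}\,\Theta_\xb\,\mathbb I\{W(\xb)>z\},
\end{gather}
where
\[
\Theta_\xb=\prod_j\frac{1+|W(\xb)|}{\sqrt{1-x_j}}\Big(1+\frac{|D_j|}{\sqrt{1-x_j}}\Big).
\]
Comparison with the Brownian sheet shows that $\Eb D_j^2\leq1-x_j$. By H\"older's inequality,
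\begin{gather}\label{mom}
\|\Theta_\xb\|_p\leq Cp^m\prod_j(1-x_j)^{-1/2},\qquad p\geq1 .
\end{gather}
So the mean of the right-hand side of (\ref{maj}) is at most
\begin{gather}\label{small}
C\s(\xb)^{-4m}e^{-z^2/(4\s^2(\xb))}\prod_j(1-x_j)^{-1/2},
\end{gather}
which is integrable over $I^m$. By dominated convergence, (\ref{lim}) and Lemma \ref{l1}(b), we obtain
$\R_\e(z)\to\R(z)<\infty$. The theorem follows.
\end{proof}

\begin{remark}\label{two}
Gaussian variables with nonnegative covariances are associated \cite{pitt}: any two increasing events are nonnegatively
correlated. Hence $\Pb(\max W>z,\ \min W<-z)\leq\Pb(S>z)^2$, and
\[
2\Pb(S>z)-\Pb(S>z)^2\leq\Pb(\max|W|>z)\leq2\Pb(S>z).
\]
Thus the bound $2\R$ holds for the two-sided maximum, and Theorem \ref{th2} below carries over to it.
\end{remark}

\section{Accuracy of the bound}

\subsection{Large heights}

\begin{theorem}\label{th2}
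For every $m$ there is a constant $C_m$ such that, for all admissible $\M$ and all $z\geq2$,
\[
\Pb(S>z)\leq\R(z)\leq\Big(1+C_m\frac{\log z}{z^2}\Big)\Pb(S>z).
\]
\end{theorem}

\begin{proof}
There are finitely many families for each $m$, so we may fix $\M$ and assume that $z$ is large.
Let $F_\xb$ be the event that $W(\yb)>W(\xb)$ for some $\yb$ in the grid $\prod_j(\Pi_j\cup\{x_j\})$. Every point counted in
$\R_\e(z)$, except the point of maximum, is exceeded elsewhere on the grid. By the Mecke formula,
\begin{gather}\label{diff}
\R_\e(z)-\Pb(S_\e>z)=\e^{-2m}\int_{I^m}\Pb(E_\xb\cap F_\xb)\,d\xb .
\end{gather}
It suffices to bound (\ref{diff}) by $Cz^{-2}\log z\cdot\Pb(S>z)$, uniformly in $\e$. Note that
\begin{gather}\label{triv}
\Pb(S>z)\geq\Ph(z/\s_*)\geq cz^{-1}e^{-z^2/(2\s_*^2)} .
\end{gather}

Put $\K=\{\xb:\s(\xb)\geq\s_*/2\}$. By (\ref{small}), the complement of $\K$ contributes $O(e^{-z^2/\s_*^2})$ to (\ref{diff}),
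which is negligible. On $\K$ the quantities $x_j$, $h$ and $c_j$ are bounded away from zero. Let
\[
d_0=Az^{-2}\log z,
\]
with a constant $A$ chosen below. Write $F_\xb=F'_\xb\cup F''_\xb$, according to whether the point $\yb$ satisfies
$|\yb-\xb|_\infty>d_0$ or $|\yb-\xb|_\infty\leq d_0$.

\medskip
\emph{Step 1: distant points.} Condition on $W'$ and on the Poisson processes. Then $E_\xb$ is a decreasing event in the
values of the $\beta_j$ on the grid, and $F'_\xb$ is an increasing one because $\kappa_j\geq0$. These values have nonnegative
covariances, so the two events are nonpositively correlated \cite{pitt}. Moreover, on $\{W(\xb)>z\}$ the event $F_\xb'$ is
contained in
\[
\widetilde F_\xb=\Big\{\sup_{|\yb-\xb|_\infty>d_0}\tfrac12\big(W(\xb)+W(\yb)\big)>z\Big\},
\]
which does not involve the grid. Together with (\ref{maj}), this gives
\begin{gather}\label{far}
\e^{-2m}\Pb(E_\xb\cap F'_\xb)\leq C\,\Eb\big[\Theta_\xb;\widetilde F_\xb\big],\qquad \xb\in\K .
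\end{gather}

By Proposition \ref{pr1}(c), the field in the definition of $\widetilde F_\xb$ has variance at most $\s_*^2(1-cd_0)$. Cover
$I^m$ by $Cz^{2m}$ cubes of side $z^{-2}$. On each cube the mean supremum of this field is at most $C/z$, by comparison with
the sheet. The Gaussian concentration inequality \cite[Ch.~3]{lt} yields
\[
\Pb(\widetilde F_\xb)\leq Cz^{2m-cA}e^{-z^2/(2\s_*^2)},
\]
where $c$ does not depend on $A$. Apply H\"older's inequality in (\ref{far}), using (\ref{mom}) with $p=z^2$. The integral of
(\ref{far}) over $\K$ is then at most $Cz^{4m-cA}e^{-z^2/(2\s_*^2)}$. Fix $A$ so that $cA\geq4m+3$. By (\ref{triv}), the distant
points contribute at most $Cz^{-2}\Pb(S>z)$.

\medskip
\emph{Step 2: nearby points.} Let $\xb\in\K$ and consider the field
\[
H(\yb)=W(\yb)-W(\xb)+\sum_l\kappa_l(\yb)\eta_l(y_l).
\]
The bridges $\beta_l$ cancel in this expression, so $H$ is a function of $W'$. From the definition of $\kappa_l$,
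\begin{gather}\label{kap}
|1-\kappa_l(\yb)|\leq C\sum_{k\neq l}|y_k-x_k| .
\end{gather}
In particular, $\kappa_l(\yb)\geq1/2$ when $|\yb-\xb|_\infty\leq d_0$.

Suppose that $E_\xb\cap F''_\xb$ occurs, and let $\yb$ be a nearby grid point with $W(\yb)>W(\xb)$. Because of $E_\xb$, it differs
from $\xb$ in at least two coordinates. Let $i$ and $j$ be the indices of the largest and the second largest of the numbers
$|y_l-x_l|$. Choose $d\geq d'$ from the set $\{2^{-k}d_0:k\geq0\}$ so that
\[
d/2<|y_i-x_i|\leq d,\qquad d'/2<|y_j-x_j|\leq d' .
\]
Let $H^*$ be the supremum of $|H|$ over the box
\[
\{\yb\in I^m:\ |y_i-x_i|\leq d,\ \ |y_l-x_l|\leq d'\mbox{ for }l\neq i\}.
\]
All the $\eta_l(y_l)$ are nonnegative and $\sum_l\kappa_l(\yb)\eta_l(y_l)<H(\yb)$. Hence both $\eta_i(y_i)$ and $\eta_j(y_j)$ are at
most $2H^*$. In other words, two of the $2m$ bridges return close to zero.

Denote by $F''(i,j,d,d')$ the part of $F''_\xb$ with given $i,j,d,d'$. Given $W'$, the $2m$ bridges and their Poisson points
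are independent. We apply Lemma \ref{l2}(b) to the two bridges just found and Lemma \ref{l2}(a) to the others. This gives
\begin{gather}\label{near}
\e^{-2m}\Pb\big(E_\xb\cap F''(i,j,d,d')\mid W'\big)\leq C\,\Theta_\xb\,\mathbb I\{W(\xb)>z\}\,\frac{(H^*)^2}{\sqrt{dd'}} .
\end{gather}

We next estimate $H^*$. For $U\subset M$ let $\Delta_UW$ be the rectangular increment of $W$ from $x_l$ to $y_l$ in the
coordinates $l\in U$, the other coordinates being those of $\xb$. Then
\begin{gather}\label{HH}
H(\yb)=\sum_{|U|\geq2}\Delta_UW+\sum_l(1-\kappa_l(\yb))\,\Delta_{\{l\}}W .
\end{gather}
By comparison with the sheet and Brownian scaling, the supremum of $|\Delta_UW|$ over $|y_l-x_l|\leq d_l$, $l\in U$, has
$L_4$-norm at most $C\prod_{l\in U}d_l^{1/2}$. With (\ref{kap}) this gives $\|H^*\|_4\leq C\sqrt{dd'}$. By Jensen's inequality the
same bound holds for the part of $H$ that is independent of $W(\xb)$.

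On each of the $2^m$ boxes into which $\xb$ divides $I^m$, the function $\G(\cdot,\xb)$ is a multilinear polynomial with bounded
coefficients. Therefore (\ref{kap}) and (\ref{HH}) give $|\Eb H(\yb)W(\xb)|\leq Cdd'$. Conditionally on $W(\xb)=w\geq1$ we thus have
\[
\|H^*\|_4\leq C\sqrt{dd'}\,(1+wd_0),\qquad \|\Theta_\xb\|_2\leq C\prod_lw\big(w+(1-x_l)^{-1/2}\big).
\]
The second bound holds because $D_l$ has conditional mean $O(w(1-x_l))$ and conditional variance at most $1-x_l$.

Now take expectations in (\ref{near}). Use $zd_0\leq1$ and the inequality $\Eb[W(\xb)^k;W(\xb)>z]\leq C_kz^k\,\Ph(z/\s(\xb))$.
The sum of $\sqrt{dd'}$ over all dyadic $d'\leq d\leq d_0$ is at most $Cd_0$. Hence the nearby points contribute at most
$Cd_0J(z)$ to (\ref{diff}), where
\[
J(z)=\int_\K\Ph\big(z/\s(\xb)\big)\prod_lz\big(z+(1-x_l)^{-1/2}\big)\,d\xb .
\]

\medskip
\emph{Step 3: the inequality $J(z)\leq C\Pb(S>z)$.} Divide $I^m$ into closed cubes of side $1/\lceil z^2\rceil$. The product
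in the definition of $J(z)$ has integral at most $C$ over each cube. In every cube that meets $\K$ choose a point $\xb_a$ of
largest variance, and put $p_a=\Pb(W(\xb_a)>z)$. Then $J(z)\leq C\sum_ap_a$.

We use the elementary inequality
\begin{gather}\label{mills}
\Ph\big(\sqrt{y^2+s}\,\big)\leq e^{-s/2}\,\Ph(y),\qquad y,s\geq0 .
\end{gather}
Let $\s(\xb_a)\geq\s(\xb_b)$, and let $r$ be the correlation of $W(\xb_a)$ and $W(\xb_b)$. Adding the two standardized variables
and using (\ref{mills}) and Proposition \ref{pr1}(c), we get
\[
\Pb\big(W(\xb_a)>z,\ W(\xb_b)>z\big)\leq\Ph\bigg(\frac z{\s(\xb_a)}\sqrt{\frac2{1+r}}\bigg)
\leq p_a\,e^{-cz^2|\xb_a-\xb_b|_\infty}.
\]
Thus the number $N$ of indices $a$ with $W(\xb_a)>z$ satisfies $\Eb N^2\leq C\Eb N$. Consequently
\[
\Pb(S>z)\geq(\Eb N)^2/\Eb N^2\geq c\sum_ap_a .
\]
The three steps give the required bound for (\ref{diff}). Letting $\e\to0$ finishes the proof.
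\end{proof}

\subsection{Arbitrary dimension}

Theorem \ref{th2} is a statement about fixed $m$. We now compare, uniformly in $m$ and $\M$, the true critical value with the one
supplied by Theorem \ref{th1}:
\[
z_\alpha=\inf\{z>0:\Pb(S>z)\leq\alpha\},\qquad \hat z_\alpha=\inf\{z>0:\R(z)\leq\alpha\}.
\]
In this subsection all constants are absolute.

\begin{theorem}\label{th3}
There are absolute constants $C,c>0$ such that for every $m\geq1$, every admissible $\M$ and every $\alpha\in(0,1/4]$,
\begin{gather}\label{crit}
c\,m\s_*^2\leq z_\alpha^2\leq\hat z_\alpha^2\leq z_\alpha^2+Cm\s_*^2\log\Big(2+\frac{z_\alpha^2}{m\s_*^2}\Big).
\end{gather}
In particular, $\hat z_\alpha/z_\alpha$ is bounded by an absolute constant. It tends to one along every sequence of such triples
$(m,\M,\alpha)$ for which $z_\alpha^2/(m\s_*^2)\to\infty$.
\end{theorem}

\begin{proof}
Let $\s(\xb^*)=\s_*$. By the Gilbert--Varshamov bound, there are at least $e^{m/8}$ vectors $(s_j)\in\{0,1\}^m$ with mutual
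Hamming distances at least $m/4$. The points $(x_j^*e^{-s_j/m})_{j\in M}$ have variance at least $\s_*^2/e$, since $h$ is
nonincreasing, and their mutual $\rho$-distances are at least $1/4$. Proposition \ref{pr1}(c) and Sudakov's minoration
\cite[Ch.~3]{lt} give $\Eb S\geq c\s_*\sqrt m$. Since ${\rm Var}\,S\leq\s_*^2$, we have $z_\alpha\geq\Eb S-\s_*$. Also
$z_\alpha\geq\s_*\Ph^{-1}(1/4)$. These two bounds prove the first inequality in (\ref{crit}). The second follows from
Theorem \ref{th1}.

To prove the third, we first estimate the integrand in (\ref{rice}). Let $z\geq\s_*\sqrt m$ and $\zeta\geq z/\s(\xb)$. Put
\[
\omega_j=m^{-1}\min(1,\sqrt{mu_j}\,),\qquad X=\sum_j\omega_j|g_j| .
\]
By (\ref{est}), $\Eb X\leq\sqrt m$, and every sum $\sum_j\pm\omega_jg_j$ has variance at most $17\s_*^2/\s^2(\xb)$. Gaussian
concentration gives $\|X\|_m\leq C\sqrt m\,\s_*/\s(\xb)\leq C\zeta$. By the inequality between the arithmetic and geometric means,
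$\prod_j\omega_j(\zeta+|g_j|)\leq m^{-m}(\zeta+X)^m$. Hence
\begin{gather}\label{point}
(2\zeta)^m\,\Eb\prod_j(\gamma_j\zeta+g_j)_+\leq(C\zeta^2)^m\prod_j\max\big(1,(mu_j)^{-1/2}\big).
\end{gather}

Let $\nu$ be the measure whose density with respect to $d\ub=d\xb/(x_1\cdots x_m)$ is the last product in (\ref{point}). The
indicator of a $\rho$-ball of radius $L$ is at most $e^{m-m\rho/L}$, where $\rho$ is the distance to the center. Integrating
coordinate by coordinate, we see that every such ball has $\nu$-measure at most $\big(e(2L+2)/m\big)^m$.

Fix $\delta\in(0,1/2]$ and put $L=2\log(1/\delta)$. Choose points $\xb_1,\xb_2,\ldots$ successively, so that $\xb_k$ maximizes $\s$
outside the open $\rho$-balls of radius $L$ around the preceding points. The sets $\{\s\geq\tau\}$, $\tau>0$, are compact in the
metric $\rho$. Hence the maxima exist and $\s(\xb_k)\to0$. So every $\xb\in(0,1)^m$ lies in one of these balls whose center has
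variance at least $\s^2(\xb)$. Put
\[
\Psi(y)=\sum_k\Ph\big(y/\s(\xb_k)\big).
\]
From (\ref{point}) and the inequality $(\zeta^2/m)^m\leq(2/\delta)^me^{\delta\zeta^2/2}$ we obtain, with an absolute constant
$C_1\geq1$,
\begin{gather}\label{up}
\R(z)\leq(C_1/\delta^2)^m\,\Psi\big(z\sqrt{1-\delta}\,\big),\qquad z\geq\s_*\sqrt m .
\end{gather}

On the other hand, the correlations between the variables $W(\xb_k)$ are at most $e^{-L/2}=\delta$. Let $Z_0,Z_1,\ldots$ be
independent standard normal variables. By Slepian's inequality \cite[Ch.~3]{lt}, and by restriction to the event $Z_0\geq0$,
\begin{align*}
\alpha\geq\Pb(S>z_\alpha)&\geq\Pb\big(\sqrt\delta\,Z_0+\sqrt{1-\delta}\,Z_k>z_\alpha/\s(\xb_k)\mbox{ for some }k\big)\\
&\geq\tfrac12\Big(1-\exp\big(-\Psi(z_\alpha/\sqrt{1-\delta}\,)\big)\Big).
\end{align*}
As $\alpha\leq1/4$, this implies $\Psi(z_\alpha/\sqrt{1-\delta}\,)\leq4\alpha$. Define $z>0$ by
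\[
(1-\delta)z^2=\frac{z_\alpha^2}{1-\delta}+2m\s_*^2\log\frac{4C_1}{\delta^2}.
\]
Then $z\geq\s_*\sqrt m$, and (\ref{up}) and (\ref{mills}) give $\R(z)\leq4^{1-m}\alpha\leq\alpha$. Therefore
\[
\hat z_\alpha^2\leq z^2\leq(1+6\delta)z_\alpha^2+4m\s_*^2\log(4C_1/\delta^2).
\]
The choice $1/\delta=2+z_\alpha^2/(m\s_*^2)$ completes the proof.
\end{proof}

\section{Application to testing independence}

\subsection{Kolmogorov-type tests}

Let $m\geq2$. Under $H_0$, after the margins are transformed to uniform ones, the process in (\ref{stat}) converges weakly to
the field $W_V$ that corresponds to the family
\[
\M_V=\{M\}\cup\{M\setminus\{j\}:j\notin V\};
\]
see \cite[Theorem 2]{ns}. Indeed, by the delta method, estimating the $j$th margin removes from the tucked sheet the
independent component with covariance $\Gamma_{M\setminus\{j\}}$. For this family
\begin{gather}\label{hV}
h(\xb)=1-x_1\cdots x_m\Big(1+\sum_{j\notin V}\frac{1-x_j}{x_j}\Big).
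\end{gather}
Denote the corresponding function (\ref{rice}) by $\R_V$. It is continuous, so Theorem~\ref{th1} gives
\[
\limsup_{n\to\infty}\Pb_{H_0}(T_{V,n}\geq z)\leq2\R_V(z)\qquad\mbox{for every }z>0 .
\]
Thus $\min(1,2\R_V(T_{V,n}))$ is an asymptotically valid $p$-value at every level and in every fixed dimension. By Theorem
\ref{th2} and Remark \ref{two}, its ratio to the $p$-value computed from the exact limit law tends to one in the tail.
The leading term of that tail can be found in closed form.

\begin{theorem}\label{th4}
Let $m\geq2$ be fixed and let $z\to\infty$.

{\rm (a)} Let $V=\emptyset$. Denote by $s$ the unique root in $(0,1)$ of the equation
\[
1-(2m-1)s^{m-1}+2(m-1)s^m=0,
\]
and put $r=s^{m-1}$. Then $\s_*^2=s^m(1-r)/2$ and
\[
\Pb(\max|W_\emptyset|>z)\sim2\left(\frac{(2\pi)^{m-1}(1-r)^m}{r^{m-1}\big(m-(2m-1)r\big)}\right)^{1/2}
\Big(\frac z{\s_*}\Big)^{m-1}e^{-z^2/(2\s_*^2)} .
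\]

{\rm (b)} If $|V|=l\geq1$, then
\[
\Pb(\max|W_V|>z)\sim2^{m-l+1}\,\frac{(4z^2\log2)^{l-1}}{(l-1)!}\,e^{-2z^2}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th2} and Remark \ref{two}, we have to evaluate $2\R_V(z)$. We use the coordinates $\ub$ and put $t=\sum_ju_j$ and
$\lambda=z/\s_*$. By (\ref{hV}),
\begin{gather}\label{sV}
\s^2=e^{-2t}\Big(e^t-1-\sum_{j\notin V}(e^{u_j}-1)\Big).
\end{gather}
By (\ref{est}) and H\"older's inequality,
\begin{gather}\label{hol}
\Eb\prod_j(\gamma_j\zeta+g_j)_+\leq C_m\prod_j(\zeta+u_j^{-1/2}).
\end{gather}
Together with (\ref{small}), this shows that only an arbitrarily small neighbourhood of the set $\{\s=\s_*\}$ matters in
(\ref{rice}).

(a) For fixed $t$, strict convexity shows that (\ref{sV}) is largest exactly when the coordinates are equal. On the diagonal
$x_j=y$ we have
\[
\s^2=y^m-my^{2m-1}+(m-1)y^{2m},\qquad (\s^2)'=my^{m-1}f(y),
\]
where $f(y)=1-(2m-1)y^{m-1}+2(m-1)y^m$. The function $f$ decreases from $1$ on $[0,1-1/(2m)]$ and then increases to $f(1)=0$.
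So it has a unique root $s\in(0,1)$, this root satisfies $s<1-1/(2m)$, and $(s,\ldots,s)$ is the only point of maximum of $\s$.

At this point the equations $\partial\s^2/\partial u_j=0$ say that the bracket in (\ref{sV}) equals $(s^{-m}-s^{-1})/2$. This gives
the value of $\s_*^2$. The Hessian of $-\log\s^2$ in the variables $\ub$ has entries
\[
\frac{2r}{1-r}\,\mathbb I\{i=j\}+4-\frac2{1-r}.
\]
Its eigenvalues are $2r/(1-r)$, with multiplicity $m-1$, and $2(m-(2m-1)r)/(1-r)$. The last one is positive, because
$1/r=1+2(m-1)(1-s)>(2m-1)/m$. Let $\mathcal D$ be the product of the eigenvalues.

Since $\partial\log\s^2/\partial u_j=h_j/h-2$, we have $\gamma_j=1/2$ at the point of maximum. Near this point the variances of
the $g_j$ are bounded. Laplace's method now gives
\[
\R_\emptyset(z)\sim\lambda^{2m-1}\varphi(\lambda)\,(4\pi/\lambda^2)^{m/2}\,\mathcal D^{-1/2},
\]
which proves (a).

(b) Formula (\ref{sV}) can be written as
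\[
\tfrac14-\s^2=\big(e^{-t}-\tfrac12\big)^2+e^{-2t}\sum_{j\notin V}(e^{u_j}-1).
\]
Hence $\lambda=2z$, and the maximum of $\s$ is attained on the simplex $\{t=\log2,\ u_j=0\mbox{ for }j\notin V\}$. Keep $l-1$ of the
coordinates $u_j$, $j\in V$, and substitute
\[
t=\log2+\tau/\lambda,\qquad u_j=v_j/\lambda^2\quad(j\notin V).
\]
The Jacobian is $\lambda^{-1-2(m-l)}$. The difference $z^2/\s^2-\lambda^2$ tends to $\tau^2+\sum v_j$, and near the simplex it is
at least a constant multiple of this limit.

For $j\in V$ we have $h_j=1$, so $\gamma_j\to1/2$, while $g_j/\lambda\to0$ if $u_j$ stays away from zero. For $j\notin V$ we have
$h_j=1-e^{u_j-t}$, so $\gamma_j\to0$ and $\Eb g_j^2/\lambda^2\to1/v_j$. By (\ref{est}), the variables $g_j/\lambda$ are
asymptotically independent. Therefore, for $\zeta\sim\lambda$,
\[
\lambda^{-2m}(2\zeta)^m\,\Eb\prod_j(\gamma_j\zeta+g_j)_+\to\prod_{j\notin V}\sqrt{2/(\pi v_j)} .
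\]
The bound (\ref{hol}) permits passing to the limit under the integral, since its terms $u_j^{-1/2}$ with $j\in V$ have relative
contribution $O(1/\lambda)$. The integral over $\tau$ equals $\sqrt{2\pi}$. Each integral $\int_0^\infty\sqrt{2/(\pi v)}\,e^{-v/2}dv$
equals $2$. The retained coordinates range over a set of volume $(\log2)^{l-1}/(l-1)!$. Thus
\[
\R_V(z)\sim\lambda^{2l-2}\varphi(\lambda)\sqrt{2\pi}\;2^{m-l}\,\frac{(\log2)^{l-1}}{(l-1)!},
\]
and (b) follows.
\end{proof}

\begin{remark}
For $V=M$, and for $m=2$, $V=\emptyset$, Theorem \ref{th4} recovers the known tails of the tucked sheet and of the two-dimensional
pillow (see \cite{hs,pit}). In the latter case the right-hand side is $8\sqrt{2\pi}\,ze^{-8z^2}$. For $m=3$, $V=\emptyset$, one finds
$s=(1+\sqrt{17})/8$ and $\s_*^2\approx0.0775$. The leading terms in Theorem~\ref{th4} should also be accessible to the double sum
method \cite{pit}. What the present approach adds is the inequality at every height and the control of its error.
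\end{remark}

\subsection{The Brownian pillow}

Let $\M$ consist of all nonempty subsets of $M$. Then $W$ is the Brownian pillow, the limit of the completely tied-down empirical
process \cite{deh,ns}. Here $h=\prod_j(1-x_j)$, so that $\gamma_j=x_j$ and $g_j=0$. Theorem \ref{th1} becomes
\begin{gather}\label{pillow}
\Pb(S>z)\leq\R(z)=2^m\int_{I^m}\int_{z/\s(\xb)}^\infty\zeta^{2m}\varphi(\zeta)\,d\zeta\,d\xb,\qquad
\s^2(\xb)=\prod_jx_j(1-x_j).
\end{gather}
For $m=1$ the right-hand side is Smirnov's $e^{-2z^2}$. For $m=2$ it bounds the one-sided limit law of the rank statistic for
bivariate independence. For large $m$ it gives the critical values to first order.

\begin{proposition}
For the $m$-dimensional Brownian pillow and fixed $\alpha\in(0,1/4]$,
\[
z_\alpha\sim\hat z_\alpha\sim2^{-m}\sqrt{m\log m},\qquad m\to\infty .
\]
\end{proposition}

\begin{proof}
Here $\s_*=2^{-m}$. We claim that, uniformly for $\frac12m\log m\leq y^2\leq2m\log m$,
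\begin{gather}\label{logR}
\log\R(2^{-m}y)=m\log y-y^2/2+O(m).
\end{gather}
For the upper bound, put $p=y^2$ and replace the indicator of $\{\zeta\s(\xb)>z\}$ in (\ref{pillow}) by $(|\zeta|\s(\xb)/z)^p$. With $Z$
standard normal, this gives
\[
\R(2^{-m}y)\leq2^my^{-p}\,\Eb|Z|^{2m+p}\Big(\int_0^1\big(4x(1-x)\big)^{p/2}dx\Big)^m .
\]
The last integral is at most $\sqrt{\pi/(2p)}$, and $\Eb|Z|^k\leq C(k/e)^{k/2}$. The upper bound in (\ref{logR}) follows.

For the lower bound, integrate only over the cube $|x_j-1/2|\leq1/y$, $j\in M$. On this cube $2^{-m}y/\s(\xb)\leq y_1$, where
$y_1^2=y^2(1-4/y^2)^{-m}=y^2+O(m)$. Hence $\R(2^{-m}y)\geq(4/y)^my^{2m}\,\Ph(y_1)$, and (\ref{logR}) is proved.

By (\ref{logR}), $4^m\hat z_\alpha^2\sim m\log m$. Theorem \ref{th3} then gives $0\leq4^m(\hat z_\alpha^2-z_\alpha^2)=O(m\log\log m)$, and the
assertion follows.
\end{proof}

\end{document}
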